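# On the dimension-free convergence threshold of warped proximal iterations for nonmonotone inclusions and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary points of nonconvex problems solve inclusions that need not be monotone. We study warped proximal iterations for solvable inclusions whose inverse operator is maximally hypomonotone with respect to a map that may differ from the nonlinear kernel. When both maps are weak homeomorphisms, we give a formula for the critical relaxation parameter at each step size. Below it, the iteration converges weakly on every finite power of the underlying Hilbert space. Above it, the iteration fails on some finite power. For relaxation parameters at most one, we obtain a necessary and sufficient condition on the space itself, critical value included. The results are applied to nonconvex quadratic programming.

## 1. Introduction

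Let $A$ be a set-valued operator on a real Hilbert space $\mathcal H$, and consider the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in Ax. \tag{1.1}$$

If a solution exists, the proximal point algorithm converges weakly when $A$ is maximally monotone. With large enough steps, it also does so when $A^{-1}$ is maximally hypomonotone [13] [7]. Warped proximal iterations [6] replace the identity in the resolvent by a possibly nonlinear kernel $W$.

Papadimitriou and Vu [16, Theorem 4] established weak convergence of such iterations when $A^{-1}$ is $(\rho V,W)$-hypomonotone. Besides regularity conditions, they require relaxation parameters in $[\varepsilon,1]$ and steps uniformly larger than $2\rho\|V\|^2$. In their theorem the same operator $W$ defines both the algorithm and the class of problems, so changing the kernel changes the assumption on $A$. They leave open the case of a nonlinear kernel with $A^{-1}$ hypomonotone in the ordinary sense [16, Section 3(iv)].

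This paper separates the two roles of $W$. We assume that $A$ has a zero and that $A^{-1}$ is $(\rho V,U)$-hypomonotone and maximal in the sense of Section 2. Here $U=G\circ W$, and $G$ is a *weak homeomorphism*: a bijection that is sequentially weakly continuous together with its inverse. The choice $G=\mathrm{Id}$ is the setting of [16], and $G=W^{-1}$ is the open case. No Lipschitz continuity or strong monotonicity is imposed. For each step size $\gamma$ we define a number $\Lambda(\gamma)\in[0,2]$ and prove the following.

- If the steps are at least $\gamma$ and the relaxation parameters satisfy $\sup\lambda_n<\Lambda(\gamma)$ and $\sum\lambda_n=\infty$, then $Wx_n$ converges weakly to the image of a zero of $A$ (Theorem 3).
- If $W$ is also a weak homeomorphism, the threshold is exact for each individual kernel, in a dimension-free sense. Every constant $\lambda>\Lambda(\gamma)$ fails on some power $\mathcal H^N$ (Theorem 4).
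- For such $W$ and constant $\lambda\le1$, convergence holds for all problems on $\mathcal H$ if and only if $G-\frac{2\rho}{\gamma(2-\lambda)}V^*V$ is the gradient of a strictly convex function (Theorem 4).

The last statement settles the open case for weak homeomorphisms and constant parameters with $\lambda\le 1$ (Corollary 5). We do not decide the single value $\lambda=\Lambda(\gamma)$ when it lies in $]1,2[$.

For optimization, the consequence is that the kernel can be chosen without reexamining the hypomonotonicity of the problem. Section 4 illustrates this on indefinite quadratic programs that may be singular.

## 2. Background, Notation and Preliminary Results

Throughout, $\mathcal H\neq\{0\}$ has inner product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. Weak convergence is written $\rightharpoonup$, and weak continuity is always sequential. Other notation follows [3]. Appendix A defines hypomonotonicity, the resolvent $J^W_{\gamma A}$, gradients and Bregman distances.

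We fix $\rho\ge0$, $V\in\mathcal B(\mathcal H)$, an operator $W\colon\mathcal H\to\mathcal H$ and a weak homeomorphism $G$ of $\mathcal H$. For $A\colon\mathcal H\to2^{\mathcal H}$, set

$$U=G\circ W,\qquad Q=\rho V^*V,\qquad M_A\colon u\mapsto\{Ux+Qu\mid u\in Ax\}. \tag{2.1}$$

Then $A^{-1}$ is $(\rho V,U)$-hypomonotone exactly when $M_A$ is monotone. We denote by $\mathcal A$ the class of operators $A$ such that $M_A$ is maximally monotone and $\operatorname{zer}(A)\ne\varnothing$. If $W$ is bijective, $M_A$ is maximally monotone exactly when $A^{-1}$ is maximally $(\rho V,U)$-hypomonotone.

Suppose that $G=\nabla\phi$ is a strictly monotone gradient. For $\gamma,\lambda>0$ and $w,d\in\mathcal H$, define

$$\Delta_{\gamma,\lambda}(w,d)=\frac{\phi(w+d)-\phi(w+d-\lambda d)}{\lambda}-\langle Gw\mid d\rangle-\frac{\rho}{\gamma}\|Vd\|^2, \tag{2.2}$$

$$\Lambda(\gamma)=\sup\{\lambda>0\mid \Delta_{\gamma,\lambda}\ge0\text{ on }\mathcal H^2\},\qquad \sup\varnothing=0. \tag{2.3}$$

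If $G$ is not a strictly monotone gradient, set $\Lambda(\gamma)=0$. In either case, for $0<\lambda<2$, write

$$G_{\gamma,\lambda}=G-\frac{2}{\gamma(2-\lambda)}Q. \tag{2.4}$$

A pair $(\gamma,\lambda)\in\,]0,+\infty[^2$ is called *admissible* if one of the following holds.

(a1) $\lambda<\Lambda(\gamma)$.

(a2) $\lambda\le1$ and $G_{\gamma,\lambda}$ is a strictly monotone gradient.

In both cases $G$ is a strictly monotone gradient.

**Lemma 1** *Suppose that $G$ is a strictly monotone gradient, and let $\gamma>0$.*

(i) *We have $\Lambda(\gamma)\le2$. If $0<\lambda<2$ and $\lambda\le\Lambda(\gamma)$, then $G_{\gamma,\lambda}$ is monotone. Conversely, if $0<\lambda\le1$ and $G_{\gamma,\lambda}$ is monotone, then $\lambda\le\Lambda(\gamma)$.*

(ii) *Let $(\gamma,\lambda)$ be admissible. Then $\Delta_{\gamma,\lambda}\ge0$. If $(w_n)$ and $(d_n)$ are bounded and $\Delta_{\gamma,\lambda}(w_n,d_n)\to0$, then $d_n\rightharpoonup0$.*

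Proof. Appendix B.1. □

**Lemma 2** *Let $(\gamma,\lambda)$ be admissible, let $M_A$ be monotone, and let $\gamma'\ge\gamma$.*

(i) *$WJ^W_{\gamma'A}$ is at most single-valued. Moreover, $\operatorname{dom}(J^W_{\gamma'A})=\mathcal H$ if and only if $M_A$ is maximally monotone.*

(ii) *If $\operatorname{zer}(A)\neq\varnothing$, then $\mathrm{Id}-WJ^W_{\gamma'A}$ is bounded on bounded sets, uniformly in $\gamma'\ge\gamma$.*

Proof. Appendix B.2. □

## 3. Main Algorithm

Given positive sequences $(\gamma_n)$ and $(\lambda_n)$ and a point $x_0\in\mathcal H$, the iteration of [16] reads

$$\begin{cases}y_n\in(W+\gamma_nA)^{-1}(Wx_n)\\ Wx_{n+1}=Wx_n+\lambda_n(Wy_n-Wx_n).\end{cases} \tag{3.1}$$

An *orbit* is a sequence $(x_n,y_n)_{n\in\mathbb N}$ satisfying (3.1). Orbits exist from every $x_0$ if the resolvents have full domain and either $W$ is surjective or $\lambda_n\equiv1$.

The closest earlier results are the following.

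(i) For monotone $A$, a convex gradient $W$ and $\lambda_n\equiv1$, (3.1) is the Bregman proximal point algorithm [8] [2]. Our Lyapunov function, and the use of weak continuity to identify its limit, come from that theory. Kernels that are not gradients are treated in [6] [10] by adding a projection step.

(ii) For $W=U=V=\mathrm{Id}$, the range $\lambda<2-2\rho/\gamma$ goes back to [7]. Linear positive semidefinite kernels are studied in [9], with a tightness example, and in Hilbert spaces in [1]. These two papers need the operator inequality only relative to solutions, and in that respect they are more general than ours.

(iii) For nonlinear kernels, [16] treats $U=W$, and [14] [15] treat $U=W$ with $V=0$. In [17], comonotone inclusions are solved by adding a momentum correction, with kernels that are small Lipschitz perturbations of linear ones.

(iv) Limiting over-relaxation by the decrease of a Bregman distance is an idea used for the Sinkhorn algorithm in [18]. Disproving convergence by interpolating symmetric cycles is the method of [11]. Our additional ingredient is a multiscale construction that turns one violation of $\Delta_{\gamma,\lambda}\ge0$ into a cycle for a prescribed kernel.

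**Theorem 3** *Let $(\gamma,\lambda)$ be admissible and let $A\in\mathcal A$. Suppose that $\gamma_n\ge\gamma$, $0<\lambda_n\le\lambda$ and $\sum_n\lambda_n=+\infty$. Then, for every orbit, there is $\bar x\in\operatorname{zer}(A)$ such that $Wx_n\rightharpoonup W\bar x$. In addition:*

(i) *$x_n\rightharpoonup\bar x$ if $W$ is injective and weakly continuous and $\lim_{\|x\|\to\infty}\|Wx\|=\infty$.*

(ii) *Suppose that $\inf_n\lambda_n>0$. Then $Wy_n\rightharpoonup W\bar x$. Furthermore, $y_n\rightharpoonup\bar x$ if either*

- *$W$ is as in (i), or*
- *$W$ is weakly continuous, $A^{-1}$ is maximally $(\rho V,U)$-hypomonotone, and the resolvents $J^W_{\gamma_nA}$ are single-valued with a common Lipschitz constant.*

Proof. Appendix C.1. □

For the converse, let $W$, $G$ and $V$ act blockwise on $\mathcal H^N$, and define $\mathcal A$ on $\mathcal H^N$ accordingly. Its members may couple the blocks. We say that $(\gamma,\lambda)$ *converges universally on* $\mathcal H^N$ if the following holds for every $A\in\mathcal A$ and every $x_0$: iteration (3.1) with $(\gamma_n,\lambda_n)\equiv(\gamma,\lambda)$ has an orbit, and along every orbit $(x_n)$ converges weakly to a zero of $A$.

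**Theorem 4** *Suppose that $W$ and $G$ are weak homeomorphisms, and let $\gamma,\lambda>0$.*

(i) *If $\lambda<\Lambda(\gamma)$, then $(\gamma,\lambda)$ converges universally on $\mathcal H^N$ for every $N\geq 1$.*

(ii) *If $\lambda>\Lambda(\gamma)$, then there is $N\geq1$ such that $(\gamma,\lambda)$ does not converge universally on $\mathcal H^N$.*

(iii) *If $\lambda\le1$, then $(\gamma,\lambda)$ converges universally on $\mathcal H$ if and only if $G_{\gamma,\lambda}$ is the gradient of a strictly convex function.*

Proof. Appendix C.2. □

If $W$ and $G$ each apply one scalar function to all coordinates of $\ell^2$ and $V=\mathrm{Id}$, then $\mathcal H^N$ is a copy of $\mathcal H$. In that case $\Lambda(\gamma)$ is the exact threshold on $\ell^2$ itself.

Taking $U=V=\mathrm{Id}$ addresses the question raised in [16].

**Corollary 5** *Let $W$ be a weak homeomorphism, and let $\rho>0$, $\gamma>0$ and $0<\lambda\le1$. Consider the operators $A$ on $\mathcal H$ that have a zero and a maximally $\rho$-hypomonotone inverse. Then $(\gamma,\lambda)$ converges universally for this class if and only if $W$ is the gradient of a convex function and*

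$$2\rho\,\|Wx-Wy\|<\gamma(2-\lambda)\,\|x-y\|\qquad\text{whenever }x\ne y. \tag{3.2}$$

Proof. Appendix C.3. □

**Remark 6** *Let $G=\mathrm{Id}$, $\rho V\ne0$ and $\operatorname{zer}(A)\ne\varnothing$. Then $\Lambda(\gamma)=\max\{0,2-2\rho\|V\|^2/\gamma\}$.*

(i) *Under the hypotheses of [16, Theorem 4], the pair $(\inf_n\gamma_n,1)$ is admissible, and $A\in\mathcal A$ by Lemma 2(i). Theorem 3 thus contains part (i) of that theorem, without its conditions (c1) and (c2). It also contains part (ii) under (c1).*

(ii) *With $\lambda=1$, the limiting step $\gamma=2\rho\|V\|^2$ is admissible precisely when $V$ does not attain its norm.*

(iii) *We do not recover part (ii) of [16, Theorem 4] under the closed graph condition (c2) alone. Appendix C.4 shows that this statement can fail when $W$ is not weakly continuous.*

## 4. Applications

We apply (3.1) to quadratic programs and then compute $\Lambda$ for some nonlinear kernels.

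### 4.1. Nonconvex quadratic programming

Let $T\in\mathcal B(\mathcal H)$ be self-adjoint with closed range, and let $b\in\operatorname{ran}(T)$. The stationary points of

$$x\mapsto\tfrac12\langle Tx\mid x\rangle+\langle b\mid x\rangle \tag{4.1}$$

are the zeros of $A\colon x\mapsto Tx+b$. We write $T^\dagger$ for the Moore–Penrose inverse.

**Lemma 7** *Let $T\in\mathcal B(\mathcal H)$, not necessarily self-adjoint, have closed range and satisfy $\ker T=\ker T^*$. Let $b\in\operatorname{ran}(T)$, and let $\rho>0$ be such that $T^\dagger+\rho\,\mathrm{Id}$ is monotone, for instance $\rho\geq\|T^\dagger\|$. Then the inverse of $x\mapsto Tx+b$ is maximally $\rho$-hypomonotone.*

Proof. Appendix D.1. □

**Theorem 8** *Let $T$ and $b$ be as in (4.1), and let $\rho$ be as in Lemma 7. Let the weak homeomorphism $W$ be the $\beta$-Lipschitz gradient of a convex function, and let $\gamma>2\rho\beta$. Then*

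$$x_{n+1}=(W+\gamma T)^{-1}(Wx_n-\gamma b) \tag{4.2}$$

*is well defined and converges weakly to a stationary point of (4.1).*

Proof. Appendix D.2. □

This result does not follow from the case $U=W$. Take $T=\operatorname{diag}(-1,0)$ on $\mathbb R^2$ and a continuous kernel $W=(W_1,W_2)$. Suppose that $T^{-1}$ is $(\rho V,W)$-hypomonotone for some $\rho$ and some linear $V$. Comparing the points $(\xi+t,\eta)$ and $(\xi,\eta')$ gives

$$-t\big(W_1(\xi+t,\eta)-W_1(\xi,\eta')\big)+\rho\|V\|^2t^2\ge0 .$$

Dividing by $|t|$ and letting $t\to0^\pm$ shows that $W_1$ cannot depend on its second variable. Theorem 8 has no such restriction. For example, it covers the gradient of $\frac12(\xi^2+\eta^2)+\log\cosh(\xi+\eta)$.

### 4.2. Constrained quadratic programming

Let $\mathcal H=\mathbb R^k$, and add to (4.1) the constraint $Cx=e$, where $C\in\mathbb R^{m\times k}$. The vector $b$ is now arbitrary. The KKT points $(x,v)$ solve

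$$\boldsymbol T\begin{pmatrix}x\\v\end{pmatrix}+\begin{pmatrix}b\\-e\end{pmatrix}=0,\qquad \boldsymbol T=\begin{pmatrix}T&-C^\top\\C&0\end{pmatrix}. \tag{4.3}$$

**Corollary 9** *Suppose that (4.3) has a solution, and that $Tx=0$ whenever $Cx=0$ and $Tx\in\operatorname{ran}(C^\top)$. Let the homeomorphism $W$ be the $\beta$-Lipschitz gradient of a convex function, and let $\gamma>2\|\boldsymbol T^\dagger\|\max\{\beta,1\}$. Then*

$$\begin{cases}x_{n+1}=(W+\gamma T+\gamma^2C^\top C)^{-1}\big(Wx_n-\gamma b+\gamma C^\top v_n+\gamma^2C^\top e\big)\\ v_{n+1}=v_n-\gamma(Cx_{n+1}-e)\end{cases} \tag{4.4}$$

*is well defined and converges to a solution of (4.3).*

Proof. Appendix D.2. □

### 4.3. Explicit thresholds

**Proposition 10** *Let $V=\mathrm{Id}$.*

(i) *If $\mathcal H=\mathbb R$, $G(s)=s+s^3$ and $\gamma>\rho$, then*

$$\Lambda(\gamma)=\min\Big\{2-\frac{2\rho}{\gamma},\ \frac{3+\sqrt3-\sqrt{2\sqrt3}}{2}\Big\}.$$

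*The second number is approximately $1.4354$.*

(ii) *Let $G$ be an $\alpha$-strongly monotone, $\beta$-Lipschitz gradient, and let $\gamma\alpha\ge2\rho$. Then $\Lambda(\gamma)$ is at least the larger root $\lambda$ of $\alpha-\beta(\lambda-1)^2=2\lambda\rho/\gamma$. Equality holds for $G(s)=\min\{\alpha s,\beta s\}$ on $\mathbb R$.*

Proof. Appendix D.3. □

In (i), over-relaxation is possible in every dimension when $\gamma>2\rho$, although $G$ is not Lipschitz. A bound that depends only on the constants $\alpha$ and $\beta$, as in (ii), cannot detect this.

## Appendix A. Definitions

**Definition 11** ([16]) *The operator $A^{-1}$ is $(\rho V,U)$-hypomonotone if*

$$\langle u-v\mid Ux-Uy\rangle+\rho\|Vu-Vv\|^2\ge0\qquad\text{for all }(x,u),(y,v)\in\operatorname{gra}(A). \tag{A.1}$$

*It is maximally so if no point can be added to $\operatorname{gra}(A)$ while preserving (A.1). When $U=V=\mathrm{Id}$, we say (maximally) $\rho$-hypomonotone. The $W$-resolvent of $A$ is $J^W_{\gamma A}=(W+\gamma A)^{-1}$.*

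**Definition 12** *A weak homeomorphism is a bijection of $\mathcal H$ that is weakly continuous and has a weakly continuous inverse.*

In finite dimension these are all the homeomorphisms. In general they include every surjective $W$ satisfying the conditions of Theorem 3(i). A weakly continuous map is bounded on bounded sets, because bounded sequences have weakly convergent subsequences.

**Definition 13** *A weakly continuous map $F\colon\mathcal H\to\mathcal H$ is the gradient of $\chi\colon\mathcal H\to\mathbb R$ if*

$$\chi(z+v)-\chi(z)=\int_0^1\langle F(z+sv)\mid v\rangle\,ds\qquad\text{for all }z,v\in\mathcal H. \tag{A.2}$$

*The associated Bregman distance is $D_\chi(z,w)=\chi(z)-\chi(w)-\langle Fw\mid z-w\rangle$.*

The function $\chi$ is (strictly) convex if and only if $F$ is (strictly) monotone.

**Fact 14** ([3, Chapters 18, 20, 21, 23, 25]) *Let $M$ be maximally monotone.*

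(i) *Every monotone operator has a maximally monotone extension.*

(ii) *If $B\colon\mathcal H\to\mathcal H$ is monotone and weakly continuous, then $B$ and $M+B$ are maximally monotone.*

(iii) *If $\inf\|Mu\|\to\infty$ as $\|u\|\to\infty$, then $M$ is surjective.*

(iv) *$(\mathrm{Id}+M)^{-1}$ is everywhere defined, monotone and $1$-Lipschitz.*

(v) *If $F$ is the $\beta$-Lipschitz gradient of a convex function, then $\beta\langle Fx-Fy\mid x-y\rangle\ge\|Fx-Fy\|^2$ for all $x,y$.*

## Appendix B. Proofs of Section 2

### B.1. Proof of Lemma 1

Write $\Delta_\lambda=\Delta_{\gamma,\lambda}$ and $\Lambda=\Lambda(\gamma)$. Since $\phi$ is convex, $\Delta_\lambda(w,d)$ is continuous and nonincreasing in $\lambda$. Hence $\Delta_\lambda\ge0$ if and only if $\lambda\le\Lambda$.

For $\lambda<2$, the map $G_{\gamma,\lambda}$ is the gradient of $\psi=\phi-\langle Q\cdot\mid\cdot\rangle/(\gamma(2-\lambda))$. As $1-(1-\lambda)^2=\lambda(2-\lambda)$,

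$$\lambda\Delta_\lambda(w,d)=D_\psi(w+d,w)-D_\psi(w+(1-\lambda)d,w). \tag{B.1}$$

(i) For any $\lambda>0$, put $w'=w+(2-\lambda)d$. The values of $\phi$ cancel in the sum

$$\Delta_\lambda(w,d)+\Delta_\lambda(w',-d)=\langle Gw'-Gw\mid d\rangle-\tfrac2\gamma\langle Qd\mid d\rangle .$$

If $\lambda>2$ and $d\neq0$, the right side is negative, so $\Lambda\le2$. If $\lambda<2$, the right side equals $\langle G_{\gamma,\lambda}w'-G_{\gamma,\lambda}w\mid d\rangle$. Thus $\Delta_\lambda\ge0$ implies that $G_{\gamma,\lambda}$ is monotone.

Conversely, let $\lambda\le1$ and let $\psi$ be convex. Then $D_\psi(w+(1-\lambda)d,w)\le(1-\lambda)D_\psi(w+d,w)$, and (B.1) gives

$$\Delta_\lambda(w,d)\ge D_\psi(w+d,w)\ge0. \tag{B.2}$$

(ii) In case (a2), inequality (B.2) holds with $\psi$ strictly convex. In case (a1), set $z=w+d$ and $z'=z-\lambda d$. From $\Delta_\Lambda\ge0$ and $\phi(z-\Lambda d)\ge\phi(z')-(\Lambda-\lambda)\langle Gz'\mid d\rangle$, we get

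$$\Delta_\lambda(w,d)\ge\Delta_\lambda(w,d)-\Delta_\Lambda(w,d)\ge\Big(\frac1\lambda-\frac1\Lambda\Big)D_\phi(z,z-\lambda d)\geq 0. \tag{B.3}$$

By (B.2), (B.3) and passage to subsequences, it suffices to prove the following claim. If $F=\nabla\chi$ is strictly monotone and weakly continuous, $a_n\rightharpoonup a$, $b_n\rightharpoonup b$ and $D_\chi(a_n,b_n)\to0$, then $a=b$.

Put $v=b-a$. The inequality $\chi(a_n+v)\ge\chi(b_n)+\langle Fb_n\mid a_n+v-b_n\rangle$ and (A.2) give

$$D_\chi(a_n,b_n)\ge\int_0^1\langle Fb_n-F(a_n+sv)\mid v\rangle\,ds .$$

By dominated convergence, the right side tends to $\int_0^1\langle Fb-F(a+sv)\mid v\rangle\,ds$. This integral is positive unless $v=0$. □

### B.2. Proof of Lemma 2

We first record two estimates. The map $G_{\gamma,\lambda}$ is monotone, and $G-Q/\gamma=\frac\lambda2G+(1-\frac\lambda2)G_{\gamma,\lambda}$. Hence, for $\gamma'\ge\gamma$,

$$\langle Gz-G(z-d)\mid d\rangle-\tfrac1{\gamma'}\langle Qd\mid d\rangle\ge\tfrac\lambda2\langle Gz-G(z-d)\mid d\rangle. \tag{B.4}$$

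Next, for $r>0$ and $x\neq 0$, apply the gradient inequality for $\phi$ at the point $G^{-1}(rx/\|x\|)$. Since $G^{-1}$ and $\phi$ are bounded on bounded sets, there is a constant $C_r$ such that

$$\phi(x)\ge r\|x\|-C_r\qquad\text{for all }x. \tag{B.5}$$

Because $\langle Gz-G(z-d)\mid d\rangle\ge D_\phi(z-d,z)$, it follows that

$$\langle Gz-G(z-d)\mid d\rangle/\|d\|\to\infty\quad\text{as }\|d\|\to\infty, \tag{B.6}$$

uniformly for $z$ in bounded sets.

(i) Write $M=M_A$ and $B_zu=-G(z-\gamma'u)-Qu$. The inclusion $-B_zu\in Mu$ means that $u\in Ay$ and $G(Wy)=G(z-\gamma'u)$ for some $y$. Since $G$ is injective,

$$WJ^W_{\gamma'A}z=z-\gamma'\operatorname{zer}(M+B_z). \tag{B.7}$$

By (B.4), $B_z$ is strictly monotone, so this set has at most one element.

Suppose that $M$ is maximal, and fix $u_0\in\operatorname{dom}M$. By (B.4) and (B.6), $\langle B_zu-B_zu_0\mid u-u_0\rangle/\|u-u_0\|\to\infty$ as $\|u\|\to\infty$. Monotonicity of $M$ then gives $\inf\|(M+B_z)u\|\to\infty$. By Fact 14(ii)–(iii), $M+B_z$ has a zero.

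Conversely, suppose that the resolvent has full domain. Let $(u,m)$ be monotonically related to $\operatorname{gra}(M)$. For $z=\gamma'u+G^{-1}(m-Qu)$ we have $m=-B_zu$. By (B.7), there is $u'$ with $-B_zu'\in Mu'$. Then $\langle B_zu'-B_zu\mid u-u'\rangle\ge0$, which forces $u=u'$. Hence $m\in Mu$.

(ii) Fix $p\in M0$, and let $d=z-WJ^W_{\gamma'A}z$. Monotonicity of $M$ gives $\langle G(z-d)+Qd/\gamma'-p\mid d\rangle\ge0$. Together with (B.4), this yields

$$\tfrac\lambda2\langle Gz-G(z-d)\mid d\rangle\le\langle Gz-p\mid d\rangle\le\|Gz-p\|\,\|d\|.$$

The conclusion follows from (B.6). □

## Appendix C. Proofs of Section 3

### C.1. Proof of Theorem 3

The residuals will only be shown to tend to zero weakly. That this can suffice is known for iterates of nonexpansive maps [5]. The passage to the limit in the graph below is the classical argument of [4].

Write $M=M_A$ and

$$z_n=Wx_n,\quad w_n=Wy_n,\quad d_n=z_n-w_n,\quad u_n=d_n/\gamma_n,\quad m_n=Gw_n+Qu_n .$$

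Then $u_n\in Ay_n$, $m_n\in Mu_n$ and $z_{n+1}=z_n-\lambda_nd_n$.

*Descent.* For $p\in M0=U(\operatorname{zer}A)$, put $f_p=\phi-\langle p\mid\cdot\rangle$. By (2.2),

$$f_p(z_n)-f_p(z_{n+1})=\lambda_n\big(\Delta_{\gamma_n,\lambda_n}(w_n,d_n)+\langle m_n-p\mid d_n\rangle\big)\ge\lambda_ne_n, \tag{C.1}$$

where

$$e_n=\Delta_{\gamma,\lambda}(w_n,d_n)+\langle m_n-p\mid d_n\rangle .$$

The inequality holds because $\Delta_{\gamma,\lambda}$ is nondecreasing in $\gamma$ and nonincreasing in $\lambda$. Both terms of $e_n$ are nonnegative, by Lemma 1(ii) and the monotonicity of $M$.

By (B.5), $f_p$ is coercive and bounded below. Hence $(z_n)$ is bounded, $(f_p(z_n))$ converges, and $\sum\lambda_ne_n<\infty$. By Lemma 2(ii), $C=\sup_n\|d_n\|$ is finite.

*Cluster points.* Fix $p\in M0$. Choose positive numbers $\eta_n\to0$ with $\sum_{k\ge n}\lambda_ke_k\le\eta_n^2$. Since $\sum\lambda_k=\infty$, there is a first index $k(n)\ge n$ with $e_{k(n)}\le\eta_n$. Then $\sum_{n\le k<k(n)}\lambda_k\le\eta_n$, and so $\|z_{k(n)}-z_n\|\le C\eta_n$.

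Consequently, for each weak cluster point $\bar z$ of $(z_n)$, there are indices $k_j\to\infty$ with $z_{k_j}\rightharpoonup\bar z$ and $e_{k_j}\to0$. Lemma 1(ii) gives $d_{k_j}\rightharpoonup0$. Thus $u_{k_j}\rightharpoonup0$, $w_{k_j}\rightharpoonup\bar z$ and $m_{k_j}\rightharpoonup G\bar z$. Moreover,

$$\langle m_{k_j}\mid u_{k_j}\rangle=\gamma_{k_j}^{-1}\langle m_{k_j}-p\mid d_{k_j}\rangle+\langle p\mid u_{k_j}\rangle\to0 .$$

For every $(v,m)\in\operatorname{gra}(M)$, it follows that

$$0\le\langle m_{k_j}-m\mid u_{k_j}-v\rangle\to\langle G\bar z-m\mid0-v\rangle .$$

By maximality, $G\bar z\in M0$.

*Uniqueness.* Let $\bar z$ and $\bar z'$ be weak cluster points. The sequence $f_{G\bar z'}(z_n)-f_{G\bar z}(z_n)=\langle G\bar z-G\bar z'\mid z_n\rangle$ converges. Hence $\langle G\bar z-G\bar z'\mid\bar z-\bar z'\rangle=0$, and $\bar z=\bar z'$.

Therefore $z_n\rightharpoonup\bar z$, with $G\bar z=G(W\bar x)$ for some $\bar x\in\operatorname{zer}(A)$. Injectivity of $G$ gives $\bar z=W\bar x$.

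(i) The sequence $(x_n)$ is bounded. Each of its weak cluster points $x$ satisfies $Wx=W\bar x$, so $x=\bar x$.

(ii) Now $e_n\to0$, so $d_n\rightharpoonup0$ and $Wy_n\rightharpoonup W\bar x$. Under the first alternative, argue as in (i).

Under the second, $\bar x=J^W_{\gamma_nA}(W\bar x)$ and the common Lipschitz constant show that $(y_n)$ is bounded. A weak cluster point $y$ satisfies $Wy=W\bar x$, and hence $Uy=U\bar x$. Adding $(y,0)$ to $\operatorname{gra}(A)$ therefore preserves (A.1), so $0\in Ay$ by maximality. Thus $y=J^W_{\gamma_0A}(Wy)=J^W_{\gamma_0A}(W\bar x)=\bar x$. □

### C.2. Proof of Theorem 4

On $\mathcal H^N$, the function $\Delta_{\gamma,\lambda}$ is a sum over the blocks, so $\Lambda(\gamma)$ does not depend on $N$. Part (i) and the sufficiency in (iii) therefore follow from Lemma 2(i) and Theorem 3(i).

For the remaining assertions, we show that universal convergence fails in each of four cases:

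1. $\lambda\ge2$;
2. $\lambda<2$ and $G_{\gamma,\lambda}$ is not strictly monotone;
3. $G$ is strictly monotone but is not a gradient;
4. $\max\{1,\Lambda(\gamma)\}<\lambda<2$ and $G_{\gamma,\lambda}$ is a strictly monotone gradient.

In the first three cases the failure occurs with $N=1$, which proves the necessity in (iii). If $\lambda>\Lambda(\gamma)$ and none of these three applies, then Lemma 1(i) gives $\lambda>1$, and Case 4 applies. This proves (ii).

*A criterion for cycles.* Let $(z_n,d_n)$ be periodic, with $(z_n)$ nonconstant and $z_{n+1}=z_n-\lambda d_n$. Set

$$w_n=z_n-d_n,\qquad u_n=d_n/\gamma,\qquad m_n=Gw_n+Qu_n .$$

We claim that universal convergence fails if

$$\langle m_n-m_k\mid d_n-d_k\rangle\ge0\qquad\text{for all }n,k. \tag{C.2}$$

Let $n$ and $k$ range over one period. If $\theta_n\ge0$, $\sum\theta_n=1$ and $\sum\theta_nu_n=0$, then

$$2\sum_n\theta_n\langle m_n\mid u_n\rangle=\sum_{n,k}\theta_n\theta_k\langle m_n-m_k\mid u_n-u_k\rangle\ge0 .$$

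By Farkas' lemma, there is $p$ with $\langle p\mid u_n\rangle\le\langle m_n\mid u_n\rangle$ for all $n$. So the points $(u_n,m_n)$ and $(0,p)$ form a monotone set. Extend it to a maximally monotone operator $M$, and define $A$ by $u\in Ax\iff Ux+Qu\in Mu$.

Since $U$ is bijective, $M_A=M$ and $A\in\mathcal A$. The sequence $(W^{-1}z_n,W^{-1}w_n)$ is an orbit whose first component is periodic and nonconstant. This proves the claim, which applies equally on $\mathcal H^N$.

**Case 1.** Let $\operatorname{gra}(A)=\{0\}\times\mathcal H$. Then $M_Au=\{U0+Qu\}$, so $A\in\mathcal A$, and $\operatorname{zer}(A)=\{0\}$. Every orbit satisfies $Wx_n-W0=(1-\lambda)^n(Wx_0-W0)$. For $x_0\ne0$, this does not tend weakly to zero.

**Case 2.** Choose $w_0\ne w_1$ with $\langle G_{\gamma,\lambda}w_1-G_{\gamma,\lambda}w_0\mid w_1-w_0\rangle\le0$. Put

$$d_0=-d_1=\frac{w_1-w_0}{2-\lambda},\qquad z_i=w_i+d_i .$$

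Then $z_1=z_0-\lambda d_0$ and $z_0=z_1-\lambda d_1$. Also $m_1-m_0=G_{\gamma,\lambda}w_1-G_{\gamma,\lambda}w_0$, while $d_1-d_0$ is a negative multiple of $w_1-w_0$. Hence (C.2) holds.

**Case 3.** For a two-dimensional subspace $E$ with orthogonal projector $\Pi$, consider $g=\Pi G|_E$. This map is continuous and strictly monotone. If all such maps were gradients, then $\phi(z)=\int_0^1\langle G(sz)\mid z\rangle\,ds$ would satisfy (A.2), because that identity only involves $\operatorname{span}\{z,v\}$ and is automatic on a line. We can therefore fix $E$ such that $g$ is not a gradient.

*A nonsymmetric derivative.* By Fact 14(ii) and (iv), $S=(\mathrm{Id}+g)^{-1}$ is a monotone Lipschitz homeomorphism of $E$. By Rademacher's theorem, it is differentiable almost everywhere.

Suppose that its derivative were symmetric almost everywhere. Then $S$ would have zero distributional curl, so $S=\nabla\theta$ with $\theta$ convex. This would give $\mathrm{Id}+g=\nabla\theta^*$, a contradiction. Hence $S$ has a nonsymmetric derivative at some point.

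A $2\times2$ matrix with positive semidefinite symmetric part and nonzero skew part has positive determinant. It follows that $S^{-1}$, and hence $g$, is differentiable at some $a\in E$, with nonsymmetric derivative. Write

$$g'(a)=H+\kappa\Omega,$$

where $H$ is symmetric positive semidefinite, $\Omega$ is a rotation by $\pm\pi/2$, and $\kappa>0$.

Put $k(t)=\Omega(g(a+t)-g(a))$, so that $k'(0)=\Omega H-\kappa\,\mathrm{Id}$. The matrix $\Omega H$ has zero trace and nonnegative determinant. Both eigenvalues of $k'(0)$ therefore have real part $-\kappa$.

By Lyapunov's theorem, there is an inner product $[\cdot,\cdot]$ on $E$, with norm $|\cdot|$, such that $[k'(0)t,t]<0$ for $t\ne0$. Consequently, for some $\epsilon>0$,

$$[k(t),t]\le-\epsilon|k(t)|^2\qquad\text{for all }t\text{ near }0. \tag{C.3}$$

*A repelling zero.* Define $B\colon y\mapsto\frac\epsilon\gamma\Omega\Pi(y-Ga)$ and $A=B\circ U$. The map $B$ is affine with bounded skew linear part, so $M_A=B^{-1}+Q$ is maximally monotone. Since $W^{-1}a\in\operatorname{zer}(A)$, we have $A\in\mathcal A$.

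Start from $Wx_0=a+s_0$ with $s_0\in E\setminus\{0\}$. As $A$ takes its values in $E$, any orbit has $Wx_n=a+s_n$ and $Wy_n=a+t_n$, where $s_n,t_n\in E$ and

$$s_n=t_n+\epsilon k(t_n),\qquad s_{n+1}=t_n+(1-\lambda)\epsilon k(t_n).$$

If $s_n\ne0$, then $t_n\ne0$, and

$$\langle s_{n+1}\mid g(a+t_n)-g(a)\rangle=\langle t_n\mid g(a+t_n)-g(a)\rangle>0 .$$

Thus no $s_n$ vanishes.

Suppose that $(x_n)$ converges weakly to a zero of $A$. Then $s_n\to\bar s\in E$ with $k(\bar s)=0$, so $\bar s=0$. Hence $t_n=s_n+(s_{n+1}-s_n)/\lambda\to0$. For large $n$, (C.3) gives

$$|s_{n+1}|^2-|s_n|^2=-2\lambda\epsilon[k(t_n),t_n]-\lambda(2-\lambda)\epsilon^2|k(t_n)|^2\ge\lambda^2\epsilon^2|k(t_n)|^2\ge0 .$$

This contradicts $0\ne s_n\to0$.

**Case 4.** Put $F=G_{\gamma,\lambda}$ and $\ell=\lambda-1\in\,]0,1[$. In the cycle we construct, each block takes one step with $\Delta_{\gamma,\lambda}<0$ and then returns slowly to its starting point. Combining returns of very different durations will give (C.2).

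*Step 1: choice of the bad step.* Since $\lambda>\Lambda(\gamma)$, there are $w$ and $d\neq0$ with $\Delta_{\gamma,\lambda}(w,d)<0$. The function

$$g(s)=\langle F(w+sd)-Fw\mid d\rangle$$

is continuous and increasing, with $g(0)=0$. By (B.1),

$$I(t):=\lambda\Delta_{\gamma,\lambda}(w,td)=\int_{-\ell t}^{t}g(s)\,ds .$$

We have $I(0)=0>I(1)$. Apply the mean value theorem between the last zero of $I$ in $[0,1]$ and $1$. It gives $t\in\,]0,1[$ with $I(t)<0$ and $I'(t)<0$.

Replacing $d$ by $td$, we may assume that $\int_{-\ell}^1g<0$ and $g(1)+\ell g(-\ell)<0$. Since $g(-\ell)\le0$ and $\ell<1$, also $g(1)+g(-\ell)<0$. Fix $\delta>0$ and $C$ such that

$$-g(1)-g(-\ell)\ge2\delta,\qquad-\frac2\lambda\int_{-\ell}^1g\ge2\delta,\qquad |g|\le C\text{ on }[-\ell,1]. \tag{C.4}$$

*Step 2: one excursion.* For an integer $L\ge1$, define real sequences indexed by $\mathbb Z$ as follows. Let $\alpha_0=1$, let $\alpha_n=-1/L$ for $1\le n\le L$, and let $\alpha_n=0$ otherwise. Let

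$$\zeta_0=1,\qquad\zeta_{n+1}=\zeta_n-\lambda\alpha_n,\qquad\sigma_n=\zeta_n-\alpha_n .$$

Then $\sigma_0=0$, and $\sigma_n=\zeta_n=1$ for $n\notin[0,L]$. For $1\le n\le L$,

$$\sigma_n=-\ell+\frac{\lambda(n-1)+1}{L},$$

which lies in the $n$th of the $L$ equal subintervals of $[-\ell,1]$. Put $g_n=g(\sigma_n)$ and, for integers $h\ge1$,

$$S_L(h)=\sum_{n=0}^L\alpha_n\,(2g_n-g_{n+h}-g_{n-h}).$$

We use three estimates.

- For every $h$, we have $|S_L(h)|\le8C$, since $\sum|\alpha_n|=2$.
- If $h>L$, then $g_{n\pm h}=g(1)$ for $0\le n\le L$. As $\sum\alpha_n=0$ and $g_0=0$, we get $S_L(h)=-\frac2L\sum_{n=1}^Lg_n$. This Riemann sum tends to $-\frac2\lambda\int_{-\ell}^1g$ as $L\to\infty$.
- If $h\le L$, the term $n=0$ equals $-g(\sigma_h)-g(1)$, and $|\sigma_h+\ell|\le2h/L$. The other terms telescope, and their sum is at most $4Ch/L$ in absolute value.

By (C.4) and the continuity of $g$, there is an integer $R\ge2$ such that

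$$S_L(h)\ge\delta\qquad\text{whenever }L\ge R\text{ and }h\notin\,]L/R,L]. \tag{C.5}$$

*Step 3: several scales.* Choose an integer $K$ with $(K-1)\delta>8C$, and put $L_j=R^j$ for $1\le j\le K$. The intervals $]L_j/R,L_j]$ are disjoint, so each $h$ lies in at most one of them. Hence

$$\sum_{j=1}^KS_{L_j}(h)\ge(K-1)\delta-8C>0\qquad\text{for every }h\ge1. \tag{C.6}$$

*Step 4: the cycle.* Let $P=2L_K+2$. Restrict the sequences of Step 2 with $L=L_j$ to $0\le n<P$, and extend them $P$-periodically. Call the results $\alpha^j$, $\zeta^j$ and $g^j$. The recursion for $\zeta^j$ still holds, since $\zeta_P=\zeta_0$. The periodic and original sequences agree on $]L_j-P,P[$.

Take $N=KP$ blocks, indexed by $(j,i)\in\{1,\dots,K\}\times\mathbb Z/P\mathbb Z$, and define

$$\boldsymbol z_n=(w+\zeta^j_{n+i}\,d)_{j,i},\qquad\boldsymbol d_n=(\alpha^j_{n+i}\,d)_{j,i}.$$

These sequences are periodic, $\boldsymbol d_n\ne0$, and $\boldsymbol z_{n+1}=\boldsymbol z_n-\lambda\boldsymbol d_n$. It remains to verify (C.2) for the indices $n$ and $n+h$ with $1\le h\le P/2$.

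Put $c=2/(\gamma(2-\lambda))$ and $\boldsymbol v_n=\boldsymbol z_{n+h}-\boldsymbol z_n$. We have

$$\boldsymbol m_n=F\boldsymbol w_n+\frac c2Q(\boldsymbol z_n+\boldsymbol z_{n+1}),\qquad\boldsymbol d_n=\frac{\boldsymbol z_n-\boldsymbol z_{n+1}}\lambda .$$

Therefore

$$\langle\boldsymbol m_{n+h}-\boldsymbol m_n\mid\boldsymbol d_{n+h}-\boldsymbol d_n\rangle=\sum_{j,i}(g^j_{i+h}-g^j_i)(\alpha^j_{i+h}-\alpha^j_i)+\frac c{2\lambda}\big(\langle Q\boldsymbol v_n\mid\boldsymbol v_n\rangle-\langle Q\boldsymbol v_{n+1}\mid\boldsymbol v_{n+1}\rangle\big).$$

The last term is zero, because $\boldsymbol v_{n+1}$ is obtained from $\boldsymbol v_n$ by permuting blocks. After a shift of the index, the first term equals

$$\sum_{j=1}^K\sum_{i=0}^{L_j}\alpha^j_i\,(2g^j_i-g^j_{i+h}-g^j_{i-h}).$$

All indices $i\pm h$ in this sum lie in $]L_j-P,P[$. The sum is thus $\sum_jS_{L_j}(h)$, which is positive by (C.6). Hence (C.2) holds on $\mathcal H^N$. □

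### C.3. Proof of Corollary 5

Apply Theorem 4(iii) with $G=W^{-1}$ and $V=\mathrm{Id}$. Put $\beta=\gamma(2-\lambda)/(2\rho)$, so that $G_{\gamma,\lambda}=W^{-1}-\mathrm{Id}/\beta$. By Fenchel conjugation, $W$ is the gradient of a convex function if and only if $W^{-1}$ is.

Suppose that $G_{\gamma,\lambda}$ is a strictly monotone gradient. Then $W$ is the gradient of a convex function, and $\beta\langle x-y\mid Wx-Wy\rangle>\|Wx-Wy\|^2$ for $x\ne y$. The Cauchy–Schwarz inequality gives (3.2).

Conversely, suppose that $W$ is the gradient of a convex function and satisfies (3.2). By Fact 14(v), $G_{\gamma,\lambda}=\nabla\psi$ is monotone. Let $z=Wx$ and $w=Wy$ satisfy $\langle G_{\gamma,\lambda}z-G_{\gamma,\lambda}w\mid z-w\rangle=0$. Then $D_\psi(z,w)=0$, so $z$ minimizes $D_\psi(\cdot,w)$, and $G_{\gamma,\lambda}z=G_{\gamma,\lambda}w$. This means $Wx-Wy=\beta(x-y)$, and (3.2) forces $x=y$. □

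### C.4. Proof of Remark 6(iii)

By [12], there is a maximally monotone operator $S$ on $\ell^2$ with a sequence $v_{n+1}=(\mathrm{Id}+S)^{-1}v_n$ that converges weakly, but not in norm, to a zero of $S$. After a translation, $v_n\rightharpoonup0$ and $\|v_n\|\downarrow r>0$.

Choose increasing indices $n_k$ and disjoint finite sets $I_k$ of coordinates such that the part of $v_{n_k}$ outside $I_k$ tends to zero. Let $\Pi$ project onto the coordinates in $\bigcup_kI_{2k}$. Then both $0$ and $r$ are cluster points of $(\|\Pi v_n\|)$.

On $\mathbb R\times\ell^2$, set

$$A(\xi,v)=\{0\}\times Sv,\qquad W(\xi,v)=(\xi-\|\Pi v\|,v).$$

The operator $A$ is maximally monotone, so its graph is sequentially closed in both the weak–strong and the strong–weak sense. Its inverse is $(\rho V,W)$-hypomonotone for all $\rho$ and $V$. With $v'=(\mathrm{Id}+\gamma S)^{-1}v$, we have $J^W_{\gamma A}(\xi,v)=(\xi+\|\Pi v'\|,v')$. These resolvents are everywhere defined and $2$-Lipschitz.

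For $\gamma_n=\lambda_n=1$, the points $x_n=(\|\Pi v_n\|,v_n)$ and $y_n=x_{n+1}$ form an orbit, and $(y_n)$ has no weak limit. □

## Appendix D. Proofs of Section 4

### D.1. Proof of Lemma 7

Let $Ax=Tx+b$. Then $A^{-1}u=T^\dagger(u-b)+\ker T$ for $u\in\operatorname{ran}(T)$, and $A^{-1}u=\varnothing$ otherwise. Since $\ker T=\operatorname{ran}(T)^\perp$,

$$A^{-1}+\rho\,\mathrm{Id}=N_{\operatorname{ran}(T)}+(T^\dagger+\rho\,\mathrm{Id})-T^\dagger b,$$

where $N_{\operatorname{ran}(T)}$ is the normal cone operator. This sum is maximally monotone by Fact 14(ii). □

### D.2. Proofs of Theorem 8 and Corollary 9

Iteration (4.2) is (3.1) with $\lambda_n\equiv1$, and $\gamma>2\rho\beta$ implies (3.2). Theorem 8 follows from Lemma 7 and Corollary 5. The iterates are unique by Lemma 2(i).

Under the assumption of Corollary 9, the kernels of $\boldsymbol T$ and $\boldsymbol T^\top$ both equal

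$$\{(x,v)\mid Cx=0,\ Tx=0,\ C^\top v=0\}.$$

Apply Lemma 7 and Corollary 5 on $\mathbb R^k\times\mathbb R^m$, with the kernel $(x,v)\mapsto(Wx,v)$ and with $\rho$ slightly larger than $\|\boldsymbol T^\dagger\|$. The resulting iteration is

$$Wx_{n+1}+\gamma(Tx_{n+1}+b-C^\top v_{n+1})=Wx_n,\qquad v_{n+1}+\gamma(Cx_{n+1}-e)=v_n .$$

Eliminating $v_{n+1}$ from the first equation gives (4.4). □

### D.3. Proof of Proposition 10

(i) With $\ell=\lambda-1$, expansion gives

$$\lambda\Delta_{\gamma,\lambda}(w,d)=\lambda\Big(1-\frac\lambda2-\frac\rho\gamma\Big)d^2+d^2\Big[\frac32(1-\ell^2)w^2+(1+\ell^3)wd+\frac14(1-\ell^4)d^2\Big].$$

The two terms are homogeneous in $(w,d)$ of degrees two and four. Their sum is therefore nonnegative everywhere if and only if each of them is.

The first term is nonnegative exactly when $\lambda\le2-2\rho/\gamma$. The second is nonnegative for $\lambda\le1$, by convexity of $s^4/4$. For $0<\ell<1$, it is nonnegative exactly when

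$$2(1+\ell^3)^2\le3(1-\ell^2)(1-\ell^4).$$

Divide by $\ell^2(1+\ell)^2$ and set $t=\ell+1/\ell$. The condition becomes $2(t-1)^2\le3t(t-2)$, that is, $t\ge1+\sqrt3$. Equivalently, $\ell\le\big(1+\sqrt3-\sqrt{2\sqrt3}\big)/2$.

(ii) We have $\frac\alpha2\|z-w\|^2\le D_\phi(z,w)\le\frac\beta2\|z-w\|^2$. Hence, for $\lambda\ge1$,

$$2\lambda\Delta_{\gamma,\lambda}(w,d)\ge\Big(\alpha-\beta(\lambda-1)^2-\frac{2\lambda\rho}\gamma\Big)\|d\|^2 .$$

The coefficient is nonnegative from $\lambda=1$ up to its larger root, and negative beyond it. For $G(s)=\min\{\alpha s,\beta s\}$, equality holds at $w=0$, $d=1$. □
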